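\documentclass{IEEEtran}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}

\renewcommand{\Re}{\mathbb{R}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\SO}[1]{\mathsf{SO}(#1)}
\newcommand{\SEtt}{\mathsf{SE}_2(3)}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\grav}{\mathsf{g}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\romanitems}{\renewcommand{\labelenumi}{(\roman{enumi})}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Invariant Errors for Relative Dynamics on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

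\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
For two copies of a system on a Lie group, it is known that if the relative state $g_1^{-1}g_2$ obeys a closed equation, then so does its estimation error.
We extend this implication to two different systems on arbitrary connected manifolds and to a general relative state, under a rank condition that holds when each system can steer the relative state with its own inputs.
The error equation is then exactly linear near zero error.
If the relative dynamics are also complete, they are necessarily group affine on a Lie group.
For any number of complete, strongly accessible systems, we characterize all relative states with closed dynamics.
When these systems are identical, we also find the least dimension of such a relative state that determines all of the states from any one of them.
The results are applied to two vehicles in nonuniform gravity.
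\end{abstract}

\section{Introduction}

An extended Kalman filter linearizes its error equation about the current estimate, so a poor estimate corrupts the propagated covariance.
The invariant extended Kalman filter of Barrau and Bonnabel~\cite{BB} avoids this for group affine systems on Lie groups.
For these systems, the invariant error obeys an equation that involves neither the true nor the estimated state, and the equation is linear in exponential coordinates.

K.~C., Wickramasuriya, Bonnabel, Barrau, and Lee~\cite{KC} carried this theory over to the relative motion of two systems with different inputs.
They call a relative state \emph{relative trajectory independent} (RTI) when it obeys a closed equation.
Their main result~\cite[Thms.~4 and~5]{KC} is that RTI implies the trajectory independence of the relative estimation error (RETI).
Three things are assumed there: the state space is a Lie group, the two systems have the same equations of motion, and the relative state is $g_1^{-1}g_2$ or $g_1g_2^{-1}$.
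Consequently, when the test of~\cite{KC} fails, one does not learn whether another group or another relative variable would succeed, or how many more states must be estimated.

Other work has enlarged the setting in several ways.
Welde, Link, and van Goor~\cite{WLG} introduced weak symmetries of control systems on manifolds.
They showed that a given weak symmetry with autonomous residual can be factored out of the joint dynamics of two trajectories.
Zhao, Gao, Ghaffari, and Kong~\cite{ZGGK} defined relative states between arbitrary manifolds, and characterized canonical ones for given group actions.
In the converse direction, a group action has been obtained from a finite-dimensional Lie algebra of complete system vector fields by Jouan~\cite{Jouan}, and from a stationary error by van Goor and Mahony~\cite{vGM}.
Liu and Shen~\cite{LS} studied exact error linearization for a given connection, and recovered a group in the complete, simply connected, flat case with parallel torsion.

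In this paper, no group, connection, or finite-dimensional Lie algebra is given in advance.
We prove the following.
\begin{enumerate}
\item RTI implies RETI for two arbitrary systems and any relative state that satisfies a rank condition (Theorem~\ref{thm:RETI}).
The condition holds when each system can steer the relative state.
On connected groups, the main result of~\cite{KC} is a special case.
\item If, in addition, the relative dynamics are complete, then the relative state space is a Lie group and the relative dynamics have the form for which the filters of~\cite{KC} are designed (Theorem~\ref{thm:group}).
When both systems steer, no error stays trajectory independent under perturbations of both inputs, unless this group is abelian (Theorem~\ref{thm:noise}).
\item For any number of complete, strongly accessible systems, every RTI relative state is obtained by projecting each system and then dividing by a common weak symmetry (Theorem~\ref{thm:class}).
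\item For $k\geq2$ identical such systems of dimension $m$, the least dimension of an RTI relative state that determines all states from any one of them is $km-s$, where $s$ is the dimension of an explicit Lie algebra (Theorem~\ref{thm:dim}).
\end{enumerate}

The proofs start from the fact that independent inputs generate commuting Lie algebras on the relative state space.
That two commuting transitive Lie algebras are locally the left- and right-invariant vector fields of a group is Lie's classical theory of reciprocal groups.
It has been used for Darboux integrable differential systems by Eendebak~\cite{Een} and by Anderson, Fels, and Vassiliou~\cite{AFV}, whose local quotient representation is the closest published analogue of Theorem~\ref{thm:class} that we know.
The algebraic pattern of that theorem is Goursat's lemma~\cite{BSZ}, and the Lie algebras we use are variants of the strong accessibility algebra of Sussmann and Jurdjevic~\cite{SJ}.

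Section~\ref{sec:setup} formulates the problem.
Section~\ref{sec:two} treats two systems, and Section~\ref{sec:general} treats general relative states.
Section~\ref{sec:vehicle} applies the results to a vehicle model, and Section~\ref{sec:concl} concludes.

\section{Relative Dynamics on Manifolds}\label{sec:setup}

\subsection{Vector Fields and Lie Groups}

Manifolds are Hausdorff and second countable, and all maps and vector fields are smooth; see~\cite{Lee} for background.
The local flow of a vector field $Y$ is $\psi^Y_t$, and in coordinates $[X,Y]=DY\cdot X-DX\cdot Y$.
A map $\pi$ \emph{relates} $Y$ to $Y'$ if $D\pi\cdot Y=Y'\circ\pi$.
It then intertwines their flows, and it relates brackets to brackets.
The \emph{centralizer} of a space $\cA$ of vector fields consists of the vector fields commuting with all of $\cA$.
We say that $F$ \emph{normalizes} $\cA$ if $[F,\cA]\subset\cA$.
In that case $F$ also normalizes the centralizer, by the Jacobi identity.
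A vector space of vector fields is a \emph{frame} if evaluation at each point is an isomorphism onto the tangent space.

A vector field is complete if all of its integral curves exist on one common open interval around zero~\cite[Lemma~9.15]{Lee}.
We also use a theorem of Palais~\cite[Ch.~IV]{Palais}: if a set of complete vector fields generates a finite-dimensional Lie algebra, then every element of that algebra is complete.
The next two lemmas are known; for the second, see~\cite{Jouan}.

\begin{lemma}\label{lem:rigid}
Let $\cA$ be a set of vector fields that spans every tangent space of a connected manifold $Q$.
\begin{enumerate}\romanitems
\item A nonempty subset of $Q$ that is invariant under the local flows of $\cA$ equals $Q$.
\item If two maps $Q\to Q'$ agree at one point, and both relate each $Y\in\cA$ to the same vector field $Y'$, then they are equal.
\item A vector field that commutes with $\cA$ and vanishes at one point is zero.
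\end{enumerate}
\end{lemma}
\begin{proof}
If $Y_1,\ldots,Y_m\in\cA$ form a basis at $y$, then the points $\psi^{Y_1}_{t_1}\circ\cdots\circ\psi^{Y_m}_{t_m}(y)$ cover a neighborhood of $y$.
So an invariant set and its complement are both open, which gives (i).
For (ii) and (iii), apply (i) to the set where the maps agree and to the zero set.
\end{proof}

On a Lie group $\G$ with identity $e$, we write translations of tangent vectors as products.
A vector field $\tilde X$ is \emph{multiplicative} if, for all $g,h\in\G$,
\begin{align}
\tilde X(hg)=h\tilde X(g)+\tilde X(h)g.\label{eqn:mult}
\end{align}

\begin{lemma}\label{lem:affine}
A vector field $F$ on a connected Lie group normalizes the left-invariant vector fields if and only if $\tilde X(g)=F(g)-gF(e)$ is multiplicative.
Such an $F$, called group affine, is complete.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:rigid}(iii), the centralizer of the left-invariant fields consists of the right-invariant ones.
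The bracket $[\tilde X,Y]$ is left-invariant for every left-invariant $Y$ exactly when, for each $h$, the field $g\mapsto h^{-1}\tilde X(hg)-\tilde X(g)$ lies in this centralizer.
As its value at $e$ is $h^{-1}\tilde X(h)$, this is \eqref{eqn:mult}.

By \eqref{eqn:mult}, a product of integral curves of $\tilde X$ is again one.
Every neighborhood of $e$ generates $\G$, so these curves have a common interval of existence.
If $h(t)$ is such a curve and $y(t)$ is the integral curve of $F$ from $e$, then $h(t)y(t)$ is an integral curve of $F$.
Hence $F$ is complete.
\end{proof}

\subsection{Trajectory Independence (RTI and RETI)}

Consider $k$ \emph{agents} on connected manifolds $M_1,\ldots,M_k$:
\begin{align}
\dot q_i=X_i(q_i,u_0,u_i)=X_i^u(q_i).\label{eqn:agents}
\end{align}
The input $u_i$ is \emph{private} to agent $i$.
The \emph{shared} input $u_0$ may represent time or a common disturbance.
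Each input ranges over an arbitrary nonempty set, and $u=(u_0,\ldots,u_k)$ ranges over the product of these sets.
Let $X^u=(X_1^u,\ldots,X_k^u)$ be the joint vector field on $M=M_1\times\cdots\times M_k$.
A system is \emph{complete} if its vector field is complete for each constant $u$.

A \emph{relative state} is any surjective submersion $\rho:M\to N$.
We write $n=\dim N$, and $D_i\rho$ for the derivative in $q_i$.

\begin{definition}[RTI]
The relative state $\rho$ is RTI if it relates each $X^u$ to a vector field $F^u$ on $N$.
Thus $r=\rho(q)$ obeys the relative dynamics $\dot r=F^u(r)$.
\end{definition}

\begin{definition}[RETI]\label{def:RETI}
An error function on $N$ is a map $E$ from an open neighborhood of the diagonal of $N\times N$ to a manifold $N'$, such that $E(r,r)$ is a constant $o'$ and $\theta_r=D_2E(r,r)$ is invertible for every $r$.
It is autonomous if it relates each $(F^u,F^u)$ to a vector field on $N'$.
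An RTI relative state is RETI if it admits an autonomous error function.
\end{definition}

The invariant errors $f=g^{-1}\bar g$ and $h=\bar gg^{-1}$ between a state $g$ and its estimate $\bar g$ are error functions on a Lie group.
The following obstruction applies to all error functions.

\begin{lemma}\label{lem:frame}
If $\rho$ is RETI, then $N$ has a frame $\cE$ that is normalized by every $F^u$.
\end{lemma}
\begin{proof}
Let $E$ relate $(F^u,F^u)$ to $C$.
Since $(F^u,F^u)$ is tangent to the diagonal, $C(o')=0$.
Let $A$ be the linearization of $C$ there, and let $\psi_t$ be the flow of $F^u$.
Differentiating $E(\psi_tr,\psi_t\bar r)=\psi^C_tE(r,\bar r)$ in $\bar r$ at $\bar r=r$ gives $\theta_{\psi_tr}D\psi_t=e^{tA}\theta_r$.
So the fields $Y_c(r)=\theta_r^{-1}c$, for $c\in\T_{o'}N'$, satisfy $[Y_c,F^u]=Y_{Ac}$.
\end{proof}

\subsection{Lie Algebras of the Private Inputs}

Let $\cL_i$ be the smallest vector space of vector fields on $M_i$ that contains all differences
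\begin{align}
X_i(\cdot,u_0,u_i)-X_i(\cdot,u_0,u_i')\label{eqn:diff}
\end{align}
and is normalized by every $X_i^u$.
It is an ideal in the Lie algebra generated by the $X_i^u$, and hence a Lie algebra.

\begin{definition}
Agent $i$ is strongly accessible if $\cL_i$ spans every tangent space of $M_i$.
It steers $\rho$ at $q$ if the vectors $D_i\rho(q)\cdot Y(q_i)$, $Y\in\cL_i$, span $\T_{\rho(q)}N$.
It steers $\rho$ if it does so at every $q$.
\end{definition}

Without a shared input, the first property is the usual strong accessibility rank condition~\cite{SJ}.
We regard $Y\in\cL_i$ also as the field on $M$ whose other components are zero.

\begin{lemma}\label{lem:commute}
If $\rho$ is RTI, then it relates each $Y\in\cL_i$ to a vector field $\bar Y$ on $N$.
These form a Lie algebra $\bar\cL_i$, which is the smallest vector space that contains the images of \eqref{eqn:diff} and is normalized by every $F^u$.
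Moreover, $[\bar\cL_i,\bar\cL_j]=0$ for $i\neq j$.
\end{lemma}
\begin{proof}
The fields $Y$ on $M_i$ that $\rho$ relates to some field form a vector space.
It contains \eqref{eqn:diff}, which equals $X^u-X^{u'}$ on $M$ for $u,u'$ differing only in $u_i$.
It is normalized by $X_i^u$, because $[X_i^u,Y]=[X^u,Y]$ on $M$.
So it contains $\cL_i$.
The other claims follow because $\rho$ is onto and respects brackets, and $[\cL_i,\cL_j]=0$ on $M$.
\end{proof}

\begin{example}\label{ex:vehicle}
We use the vehicle model of~\cite{KC} as a running example, but we let gravity depend on position:
\begin{align}
\dot R=R\hat\Omega,\qquad \dot v=Ra+\grav(x),\qquad \dot x=v.\label{eqn:vehicle}
\end{align}
Here $R\in\SO3$, $v\in\Re^3$, $x$ lies in a connected open subset of $\Re^3$, and $\hat\Omega y=\Omega\times y$.
The private input $(\Omega,a)\in\Re^6$ is the IMU reading.
The state space is open in the group $\SEtt$, whose product is
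\begin{align*}
(R,v,x)(R',v',x')=(RR',\,v+Rv',\,x+Rx').
\end{align*}
The differences \eqref{eqn:diff} are the fields $(R\hat\Omega,Ra,0)$.
The bracket of $(0,Ra,0)$ with the drift $X^0=(0,\grav(x),v)$ is $(0,0,Ra)$.
Thus $\cL_i$ contains all left-invariant fields, and the vehicle is strongly accessible for every $\grav$.
\end{example}

\section{Trajectory Independence for Two Agents}\label{sec:two}

\subsection{Estimation Error of the Relative State (RETI)}

We take $k=2$ and impose the following rank condition.

\begin{assumption}\label{as:rank}
Agent 2 steers $\rho$, and at some point $q^\circ\in M$ at least one of the following holds:
\begin{enumerate}\renewcommand{\labelenumi}{(\alph{enumi})}
\item agent 1 steers $\rho$ at $q^\circ$;
\item $D_1\rho(q^\circ)$ is onto, and $\rho(q_1^\circ,\cdot):M_2\to N$ is a diffeomorphism.
\end{enumerate}
\end{assumption}

For strongly accessible agents, this holds whenever both partial maps of $\rho$ are submersions, which is how relative states are defined in~\cite{ZGGK}.
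Alternative (b) allows agent 1 to have no input at all.

\begin{theorem}[RETI]\label{thm:RETI}
Suppose that Assumption~\ref{as:rank} holds and $\rho$ is RTI.
Then $\rho$ is RETI.
More precisely, let $\cV=\bar\cL_2$ and let $\cW$ be its centralizer.
\begin{enumerate}\romanitems
\item $\cV$ and $\cW$ are frames on $N$, both are normalized by every $F^u$, and $\bar\cL_1\subset\cW$.
\item Near the diagonal, the equations
\begin{align}
\bar r=\psi_1^{\vartheta}(r),\qquad \bar r=\psi_1^{\varphi}(r)\label{eqn:errors}
\end{align}
define error functions $\vartheta\in\cV$ and $\varphi\in\cW$.
When $r$ and $\bar r$ follow the relative dynamics with the same input, these errors satisfy, wherever they are defined,
\begin{align}
\dot\vartheta=A(u_0,u_2)\vartheta,\qquad \dot\varphi=B(u_0,u_1)\varphi,\label{eqn:linear}
\end{align}
where the linear maps $A$ and $B$ are the restrictions of $Y\mapsto[Y,F^u]$ to $\cV$ and $\cW$.
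\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:commute}, $F^u$ normalizes $\cV$, hence also $\cW$, and $\bar\cL_1\subset\cW$.
Since agent 2 steers $\rho$, the space $\cV$ spans every tangent space.

We claim that $\cW$ spans the tangent space at $r^\circ=\rho(q^\circ)$.
In case (a), $\bar\cL_1$ already does.
In case (b), define
\begin{align*}
\Psi_y=\rho(y,\cdot)\circ\rho(q_1^\circ,\cdot)^{-1}:N\to N,\qquad y\in M_1.
\end{align*}
Each $\rho(y,\cdot)$ relates $Y\in\cL_2$ to $\bar Y$, so $\Psi_y$ relates $\bar Y$ to itself.
Also, $\Psi_{q_1^\circ}$ is the identity.
Therefore the derivative of $\Psi_y$ at $y=q_1^\circ$ in a direction $\eta$ is a vector field on $N$ that commutes with $\cV$.
Its value at $r^\circ$ is $D_1\rho(q^\circ)\cdot\eta$, which proves the claim.

By Lemma~\ref{lem:rigid}(iii) with $\cA=\cV$, the evaluation of $\cW$ is injective at every point.
It is onto at $r^\circ$, so $\dim\cW=n$ and $\cW$ is a frame.
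Now Lemma~\ref{lem:rigid}(iii) applies with $\cA=\cW$ and shows that the evaluation of $\cV$ is injective at every point.
This proves (i).

The map $(r,\vartheta)\mapsto(r,\psi^\vartheta_1(r))$ is defined on an open neighborhood of $N\times\{0\}$ in $N\times\cV$.
It sends $N\times\{0\}$ diffeomorphically onto the diagonal, and its derivative is invertible there because $\cV$ is a frame.
By the inverse function theorem along a submanifold~\cite[Ch.~1, \S8]{GP}, it is a diffeomorphism between neighborhoods of these two submanifolds.
Its inverse defines an error function $\vartheta(r,\bar r)$.

Fix $u$, let $\psi_t$ be the flow of $F^u$, and let $AY=[Y,F^u]$ on $\cV$.
Then
\begin{align*}
\frac{d}{dt}\,\psi_t^*(e^{tA}Y)=\psi_t^*\big([F^u,e^{tA}Y]+Ae^{tA}Y\big)=0,
\end{align*}
so $\psi_t$ relates $Y$ to $e^{tA}Y$.
For small $|t|$, the map $\psi_t$ is defined on the compact arc $\{\psi^\vartheta_\tau(r):0\leq\tau\leq1\}$, and it carries this arc to an integral curve of $e^{tA}\vartheta$.
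Hence
\begin{align*}
\vartheta(\psi_tr,\psi_t\bar r)=e^{tA}\vartheta(r,\bar r).
\end{align*}
Differentiating at $t=0$ shows that $\vartheta$ relates $(F^u,F^u)$ to the linear field $A$.
This holds for each $u$, so it applies to time-varying inputs as well.
Changing $u_1$ changes $F^u$ by an element of $\cW$, which does not affect $A$.
Exchanging $\cV$ and $\cW$ gives the statement for $\varphi$.
\end{proof}

\begin{remark}\label{rem:KC}
Although~\cite[Thms.~4 and~5]{KC} have no rank condition, they follow from Theorem~\ref{thm:RETI} on a connected group.
Suppose that $g=g_1^{-1}g_2$ is RTI.
Declare all given inputs to be shared, and add to agent $i$ a term $g_i\zeta_i$, where $\zeta_i$ is a new private input ranging over the Lie algebra.
This adds $-\zeta_1g+g\zeta_2$ to $\dot g$, so RTI persists and both agents steer $g$.
The frame $\cV$ contains the left-invariant fields, and so it consists of them.
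By Lemma~\ref{lem:affine}, each $F^u$ is group affine, and then $f$ and $h$ are autonomous~\cite[Thm.~1]{BB}.
For $g_1g_2^{-1}$, replace each $g_i$ by its inverse.
\end{remark}

\subsection{Group Structure of the Relative State}

Theorem~\ref{thm:RETI} does not need completeness.
With it, the frames $\cV$ and $\cW$ integrate to a group.
Note that the relative dynamics are complete whenever both agents are.

\begin{theorem}[Group structure]\label{thm:group}
Under Assumption~\ref{as:rank}, the following are equivalent.
\begin{enumerate}\romanitems
\item $\rho$ is RTI and the relative dynamics are complete.
\item $N$ has a Lie group structure in which $g=\rho(q)$ obeys
\begin{align}
\dot g=-\zeta_1(u_0,u_1)g+\tilde X(g,u_0)+g\zeta_2(u_0,u_2),\label{eqn:normal}
\end{align}
where $\zeta_1,\zeta_2$ take values in the Lie algebra and each $\tilde X(\cdot,u_0)$ is multiplicative.
\end{enumerate}
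In any such structure, $\cV$ and $\cW$ are the left- and right-invariant fields.
The structure is unique once the identity is chosen.
If agent 2 is strongly accessible, then (i) and (ii) are also equivalent to the following.
\begin{enumerate}\romanitems\setcounter{enumi}{2}
\item $N$ has a Lie group structure, and $\rho=g_1^{-1}g_2$ for maps $g_i:M_i\to N$ that satisfy, along \eqref{eqn:agents},
\begin{align}
\dot g_i=\xi(u_0)g_i+\tilde X(g_i,u_0)+g_i\zeta_i(u_0,u_i),\label{eqn:gi}
\end{align}
where $\xi,\zeta_i$ take values in the Lie algebra and each $\tilde X(\cdot,u_0)$ is multiplicative.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i).
The vector fields normalizing $\cV$ form a Lie algebra that acts on $\cV$ with kernel $\cW$.
Its dimension is thus at most $n+n^2$.
So the $F^u$ generate a finite-dimensional Lie algebra, which contains $\cV$.
By the theorem of Palais, the fields in $\cV$ are complete.
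Their flows generate a group $H_\cV$, which is transitive by Lemma~\ref{lem:rigid}(i) and preserves each $W\in\cW$.
All integral curves of $W$ therefore have the same interval of existence, and $W$ is complete.

The flows of $\cW$ generate a transitive group $H_\cW$ that preserves each field in $\cV$.
By Lemma~\ref{lem:rigid}(ii), it is simply transitive.
Choose $e\in N$, let $L_g\in H_\cW$ be the element with $L_g(e)=g$, and set $gh=L_g(h)$.
This makes $N$ a group.
If $h=\gamma(e)$ with $\gamma\in H_\cV$, then $gh=\gamma(g)$, since the two groups commute.
Take
\begin{align*}
\gamma=\psi^{Y_1}_{t_1}\circ\cdots\circ\psi^{Y_n}_{t_n}\circ\gamma_0
\end{align*}
for a basis $Y_j$ of $\cV$ and a fixed $\gamma_0\in H_\cV$.
The $t_j$ are local coordinates for $h$ near $\gamma_0(e)$, so the product is smooth.
Inversion is smooth by the implicit function theorem, as each $L_g$ is a diffeomorphism.
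By construction $\cV$ consists of the left-invariant fields, and so $\cW$ consists of the right-invariant ones.

Fix private inputs $u_1^*,u_2^*$.
By \eqref{eqn:agents},
\begin{align*}
F^u=F^{(u_0,u_1^*,u_2^*)}+W(u_0,u_1)+Y(u_0,u_2)
\end{align*}
with $W\in\bar\cL_1\subset\cW$ and $Y\in\cV$.
By Lemma~\ref{lem:affine}, the first term is the sum of a multiplicative field and a left-invariant field.
This gives (ii).

Assume (ii).
Then $\rho$ is RTI, and the field \eqref{eqn:normal} normalizes the left-invariant fields.
It is complete by Lemma~\ref{lem:affine}, so (i) holds.
Its differences in $u_2$ are left-invariant, so by Lemma~\ref{lem:commute} all fields in $\cV$ are left-invariant.
As $\cV$ is a frame, this identifies $\cV$ and $\cW$.
By Lemma~\ref{lem:rigid}(ii), left translation by $g$ is the only map that preserves each field in $\cV$ and sends $e$ to $g$.
This proves uniqueness.

Now assume (ii) with agent 2 strongly accessible.
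Choose $q^*\in\rho^{-1}(e)$, and set $g_1=\rho(\cdot,q_2^*)^{-1}$ and $g_2=\rho(q_1^*,\cdot)$, where the inverse is taken in the group.
For fixed $q_1$, the maps $\rho(q_1,\cdot)$ and $g_1(q_1)^{-1}g_2(\cdot)$ agree at $q_2^*$.
Both relate each $Y\in\cL_2$ to the left-invariant field $\bar Y$.
By Lemma~\ref{lem:rigid}(ii), $\rho=g_1^{-1}g_2$.
Define $\xi_i(q_i,u_0,u_i)$ by $\dot g_i=\xi_ig_i+\tilde X(g_i)+g_i\zeta_i$.
Using \eqref{eqn:mult} with $g_2=g_1g$, we obtain
\begin{align}
\dot g=-\zeta_1g+\tilde X(g)+g\zeta_2+g_1^{-1}(\xi_2-\xi_1)g_2.\label{eqn:xi}
\end{align}
Comparison with \eqref{eqn:normal} gives $\xi_1(q_1,u_0,u_1)=\xi_2(q_2,u_0,u_2)$.
So both sides depend on $u_0$ only, which is (iii).
Conversely, \eqref{eqn:xi} shows that (iii) implies (ii).
\end{proof}

Apart from the shared input in $\tilde X$, \eqref{eqn:gi} is the model that is postulated in~\cite[Sec.~IV]{KC} for the construction of the filters.
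Here it is a conclusion.
Strong accessibility is needed for (iii): the agents $\dot y_i=u_i$, $\dot b_i=0$ on $\Re^2$, with $\rho=y_2-y_1+b_1b_2$, satisfy (ii) but not (iii).

\subsection{Estimation Error with Perturbed Inputs}

In a filter, the estimate is driven by measured private inputs $\bar u_i$ in place of $u_i$.
Let $\bar\zeta_i=\zeta_i(u_0,\bar u_i)$.
From \eqref{eqn:normal} and \eqref{eqn:mult},
\begin{align}
\dot f&=\tilde X(f)-\zeta_2f+f\bar\zeta_2+\big(\Ad_{g^{-1}}(\zeta_1-\bar\zeta_1)\big)f,\label{eqn:f}\\
\dot h&=\tilde X(h)-\bar\zeta_1h+h\zeta_1+\big(\Ad_{\bar g}(\bar\zeta_2-\zeta_2)\big)h.\label{eqn:h}
\end{align}
As observed in~\cite{KC}, a perturbation of $u_1$ brings the state into \eqref{eqn:f}, and a perturbation of $u_2$ brings it into \eqref{eqn:h}.
We show that no other error does better.
Say that an error function \emph{tolerates} $u_i$ if it relates $(F^u,F^{\bar u})$ to a vector field whenever $u$ and $\bar u$ differ at most in the private input of agent $i$.

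\begin{theorem}[Uniqueness of the errors]\label{thm:noise}
Suppose that both agents steer $\rho$ and that Theorem~\ref{thm:group}(ii) holds.
\begin{enumerate}\romanitems
\item The error $f$ tolerates $u_2$, and every error function that tolerates $u_2$ is a function of $f$ near the diagonal.
The same holds for $h$ and $u_1$.
\item An error function that tolerates both $u_1$ and $u_2$ exists if and only if the group is abelian.
\end{enumerate}
\end{theorem}

\begin{proof}
Equations \eqref{eqn:f} and \eqref{eqn:h} give the tolerance of $f$ and $h$.
Let $E$ tolerate $u_2$.
Consider the vector space of fields $Y$ on $N$ such that $E$ relates $(0,Y)$ to some field $Y'$.
It contains the differences of $F^u$ in $u_2$.
It is normalized by $F^u$, since $[(F^u,F^u),(0,Y)]=(0,[F^u,Y])$.
So it contains $\cV$.
For $Y(g)=g\eta$, the curve $t\mapsto E(g,g\exp t\eta)$ is then the integral curve of $Y'$ from $o'$, for as long as the pair stays in the domain of $E$.
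This curve does not depend on $g$, which proves (i) for $f$.
As agent 1 steers $\rho$, we have $\bar\cL_1=\cW$, and the same argument applies to $h$.

If $E$ tolerates both inputs, then $\theta_gY(g)=Y'(o')$ is independent of $g$ for every $Y\in\cV+\cW$.
The field $Y(g)=g\eta-\eta g$ vanishes at $e$, so it vanishes everywhere.
Thus $\Ad$ is trivial, and the connected group is abelian.
Conversely, $f=h$ on an abelian group.
\end{proof}

\begin{example}
For two vehicles \eqref{eqn:vehicle} in uniform gravity on $\Re^3$, the state $g_1^{-1}g_2$ obeys \eqref{eqn:normal} on $\SEtt$~\cite{KC}, and both vehicles steer it.
This group is not abelian.
So no error function, even one defined only for small errors, tolerates the readings of both IMUs.
\end{example}

\subsection{Role of the Hypotheses}

Neither half of Assumption~\ref{as:rank} can be omitted from Theorem~\ref{thm:RETI}.

\begin{example}[Only agent 2 steers]
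Let $\dot b=0$ on $\mathsf S^2$, $\dot R=R\hat\Omega$ on $\SO3$, and $\rho=R^Tb$.
Both partial maps are submersions, agent 2 steers $\rho$, and $\dot r=-\hat\Omega r$.
Since $\mathsf S^2$ has no frame, $\rho$ is not RETI by Lemma~\ref{lem:frame}.
(The error used for this system in~\cite{LS} lies in a moving tangent space, so it is not an error function in our sense.)
\end{example}

\begin{example}[Neither agent steers]
Let $\dot q_1=\dot q_2=u_0$ on $\Re$, and let $\rho=\psi^Z_{q_1}(q_2-q_1)$ with $Z(r)=\frac12\sin r$.
Then $\dot r=u_0Z(r)$, and alternative (b) holds at $q^\circ=(0,0)$.
If $Y$ vanished nowhere and $[Y,Z]=\lambda Y$, then $\lambda=Z'(0)=\frac12$ and $\lambda=Z'(\pi)=-\frac12$.
So $\rho$ is not RETI by Lemma~\ref{lem:frame}.
\end{example}

The group in Theorem~\ref{thm:group} is due to the independence of the inputs.
An autonomous error alone does not produce one.

\begin{example}[Equal inputs]
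The group $\mathsf{Spin}(7)$ acts linearly and transitively on the unit octonions $\mathsf S^7$, and its elements $S$ satisfy $S(yr)=S(y)\chi_S(r)$, where $\chi$ is the covering onto $\SO7$~\cite[Ch.~14]{Harvey}.
Hence $y^{-1}\bar y$ is an autonomous error function for the controllable system $\dot y=uy$, $u\in\mathfrak{spin}(7)$.
However, $\mathsf S^7$ is not a Lie group.
\end{example}

For two agents that both steer $\rho$, steering remains possible when any one agent's input is withheld.
For three agents, this property does not give RETI.

\begin{example}[Three agents]\label{ex:three}
Consider three rigid bodies $\dot R_i=R_i\hat\Omega_i$, $\dot x_i=R_iv_i$, with private inputs $(\Omega_i,v_i)\in\Re^6$.
Let $\rho=(R_{12},R_{13},z)$, where $R_{1j}=R_1^TR_j$ and $z=R_1^T(x_2+x_3-2x_1)$.
Then
\begin{align*}
\dot R_{1j}&=R_{1j}\hat\Omega_j-\hat\Omega_1R_{1j},\\
\dot z&=-\hat\Omega_1z+R_{12}v_2+R_{13}v_3-2v_1.
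\end{align*}
So $\rho$ is RTI, and the inputs of any two agents span every tangent space of $N$.
The Appendix shows that $\rho$ is not RETI.
\end{example}

\section{General Relative States}\label{sec:general}

\subsection{Classification of Relative States (RTI)}

We now allow any number of agents and drop Assumption~\ref{as:rank}.
In this subsection the agents are complete and strongly accessible.
Let $\Phi^u_t$ be the flow of $X^u$, and let $\Delta$ be the group generated by these flows.
It acts on $M$ componentwise.
Let $\Gamma_i$ be the smallest normal subgroup of $\Delta$ that contains $\Phi^{u'}_{-t}\circ\Phi^u_t$ for all $t$ and all $u,u'$ differing only in $u_i$.
It acts trivially on $M_j$ for $j\neq i$.
Put $\Gamma=\Gamma_1\times\cdots\times\Gamma_k$.

\begin{lemma}\label{lem:trans}
If the agents are complete and strongly accessible, then $\Gamma_i$ is transitive on $M_i$.
\end{lemma}
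\begin{proof}
Consider families $\gamma_t\in\Gamma_i$ with $\gamma_0=\mathrm{id}$ and $\gamma_t(y)$ smooth in $(t,y)$.
Let $T'_y\subset\T_yM_i$ be the set of their initial velocities at $y$.
Composition and rescaling of time show that $T'_y$ is a linear subspace.
Since $\Gamma_i$ is normal, $\Delta$ permutes these subspaces.
So if a field $Y$ takes values in them, then so does $(\Phi^u_t)^*Y$, and so does its time derivative $[X_i^u,Y]$ at $t=0$.
The fields \eqref{eqn:diff} take values in them, and therefore all of $\cL_i$ does.
Hence $T'_y=\T_yM_i$.
By the inverse function theorem every orbit is open, and $M_i$ is connected.
\end{proof}

\begin{theorem}[RTI]\label{thm:class}
Suppose that the agents are complete and strongly accessible.
A relative state $\rho$ is RTI if and only if $\rho=\sigma\circ(\pi_1\times\cdots\times\pi_k)$ with the following properties.
\begin{enumerate}\romanitems
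\item Each $\pi_i:M_i\to P_i$ is a surjective submersion, and the flow of each $X_i^u$ descends to a flow $\phi^u_{i,t}$ on $P_i$.
\item A Lie group $\G$, possibly disconnected, acts on every $P_i$, and $\sigma:P_1\times\cdots\times P_k\to N$ is a principal bundle for the diagonal action.
\item There are one-parameter groups $\alpha_t^{u_0}$ of automorphisms of $\G$, depending on the shared input only, such that for all $i$,
\begin{align}
\phi^u_{i,t}(gp_i)=\alpha^{u_0}_t(g)\,\phi^u_{i,t}(p_i).\label{eqn:weak}
\end{align}
\end{enumerate}
\end{theorem}

Equation \eqref{eqn:weak} is the integrated form of the weak invariance of~\cite{WLG}, although here only the diagonal action has to be free and proper.

\begin{proof}
If (i)--(iii) hold, the flows on $P=P_1\times\cdots\times P_k$ permute the fibers of $\sigma$.
They descend to smooth flows on $N$, so $\rho$ is RTI.

Conversely, let $\rho$ be RTI.
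Then each $F^u$ is complete, and $\Delta$ acts on $N$ by diffeomorphisms so that $\rho$ is equivariant.
Let $\rho_i^q:M_i\to N$ be the partial map obtained by freezing the other components at those of $q$.

\emph{Step 1: the spaces $P_i$.}
By strong accessibility, the span of $\bar\cL_i$ at $\rho(q)$ is the image of $D_i\rho(q)$.
This distribution is $\Delta$-invariant, because $\Delta$ acts componentwise.
It has constant rank by Lemma~\ref{lem:trans}, and it is involutive because $\bar\cL_i$ is a Lie algebra.
Call its maximal integral manifolds $i$-leaves.
A smooth map into $N$ with values in a leaf is smooth as a map into that leaf~\cite[Thm.~19.17]{Lee}.
As $M_i$ is connected, $\rho_i^q$ is a submersion into one $i$-leaf, and its image is the orbit $\Gamma_i\rho(q)$.
Each leaf is thus partitioned into open orbits, so it is a single orbit.

Fix $q^\circ\in M$ and put $o=\rho(q^\circ)$.
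Let $P_i$ be the $i$-leaf through $o$, and let $\pi_i=\rho_i^{q^\circ}:M_i\to P_i$.
This is a surjective submersion.
Given $q$, choose $\gamma\in\prod_{j\neq i}\Gamma_j$ that sends $q_j^\circ$ to $q_j$ for all $j\neq i$.
Then
\begin{align}
\rho_i^q=\gamma\circ\pi_i.\label{eqn:partial}
\end{align}
So $\rho$ depends on each $q_i$ only through $\pi_i(q_i)$, and it factors through a surjective submersion $\sigma:P\to N$.
By \eqref{eqn:partial}, each partial map $\sigma_i^p$ is a diffeomorphism from $P_i$ onto the $i$-leaf through $\sigma(p)$.

Let $\delta\in\Delta$ have $i$-th component $\delta_i$.
Then $\rho_i^{\delta q^\circ}\circ\delta_i=\delta\circ\pi_i$, and \eqref{eqn:partial} with $q=\delta q^\circ$ gives $\pi_i\circ\delta_i=\gamma^{-1}\circ\delta\circ\pi_i$.
Hence $\delta_i$ descends to $P_i$.
The descended flows are smooth because $\pi_i$ is a submersion.
This proves (i), and $\sigma$ is equivariant for the descended action of $\Delta$ on $P$.

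\emph{Step 2: the group.}
Let $\G$ be the group of maps $g=g^1\times\cdots\times g^k$ of $P$ such that $\sigma\circ g=\sigma$ and each $g^i$ is a diffeomorphism of $P_i$ commuting with $\Gamma_i$.
It commutes with the transitive group $\Gamma$, so it acts freely on $P$.

Let $p^\circ\in P$ be the image of $q^\circ$, and let $c\in\sigma^{-1}(o)$.
Both $\sigma_i^{p^\circ}$ and $\sigma_i^c$ are $\Gamma_i$-equivariant diffeomorphisms onto the $i$-leaf through $o$.
So
\begin{align*}
g_c^i=(\sigma_i^c)^{-1}\circ\sigma_i^{p^\circ}
\end{align*}
commutes with $\Gamma_i$ and sends $p_i^\circ$ to $c_i$.
The product $g_c$ of these maps satisfies, for all $\gamma\in\Gamma$,
\begin{align*}
\sigma(g_c\gamma p^\circ)=\sigma(\gamma c)=\gamma o=\sigma(\gamma p^\circ).
\end{align*}
Hence $g_c\in\G$.
So $\G$ is simply transitive on $\sigma^{-1}(o)$.
Since it commutes with $\Gamma$, it is simply transitive on every fiber.

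Give $\G$ the manifold structure of $\sigma^{-1}(o)$ through $c\mapsto g_c$.
The map $(c,p_i)\mapsto(c,(g_c^i)^{-1}p_i)$ is a smooth bijection of $\sigma^{-1}(o)\times P_i$ with invertible derivative, and thus a diffeomorphism.
Consequently, $gp$ and $g^{-1}p$ are smooth in $(g,p)$.
The elements $gh$ and $g^{-1}$ correspond to the points $g(hp^\circ)$ and $g^{-1}p^\circ$, so $\G$ is a Lie group.
If $\tau$ is a section of $\sigma$ over an open set $O$, then $(g,r)\mapsto g\tau(r)$ is a smooth bijection from $\G\times O$ to $\sigma^{-1}(O)$.
Its derivative is invertible, since the orbit maps of a free action are immersions.
This proves (ii).

\emph{Step 3: the automorphisms.}
On $P$, put $\alpha^u_t(g)=\Phi^u_t\circ g\circ\Phi^u_{-t}$.
This map acts componentwise and preserves $\sigma$.
It commutes with $\Gamma$ because $\Gamma$ is normal in $\Delta$.
So it belongs to $\G$, and evaluation at $p^\circ$ shows that it is smooth in $(t,g)$.
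If $u$ and $u'$ have the same shared input, then changing one private input at a time shows that $\Phi^{u'}_{-t}\circ\Phi^u_t\in\Gamma$.
This element commutes with $g$, so $\alpha_t^u=\alpha_t^{u'}$.
This proves (iii).
\end{proof}

\subsection{Minimal Dimension of the Relative State}

When $g_1^{-1}g_2$ is not RTI, the alternative noted in~\cite{KC} is to estimate both states.
We now determine how much of this doubling is unavoidable.
Call $\rho$ \emph{lossless} if $q\mapsto(q_i,\rho(q))$ is an injective immersion for each $i$.
Thus, as with $g_1^{-1}g_2$, any agent can recover all states from its own state and the relative state.

\begin{theorem}[Minimal dimension]\label{thm:dim}
Consider $k\geq2$ identical strongly accessible agents on a manifold $Q$ of dimension $m$.
Let $\fs$ be the centralizer of their common algebra $\cL$, and let $s=\dim\fs$.
\begin{enumerate}\romanitems
\item We have $s\leq m$, and every lossless RTI relative state satisfies $n\geq km-s$.
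\item If the fields in $\fs$ are complete, there is a lossless RTI relative state with $n=km-s$.
This is the case whenever the agents are complete.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:rigid}(iii) gives $s\leq m$.
Let $\rho$ be lossless and RTI, and let $K=\ker D\rho$.
A vector in $K$ with one zero component is zero.
In particular, $D_1\rho$ is injective.
Fix $q^\circ\in M$ and $w=(w_1,\ldots,w_k)\in K_{q^\circ}$.
Let $Q'$ be the set of $y\in Q$ for which some $V(y)\in\T_yQ$ satisfies
\begin{align}
(V(y),w_2,\ldots,w_k)\in K_{(y,q_2^\circ,\ldots,q_k^\circ)}.\label{eqn:V}
\end{align}
Such a $V(y)$ is unique, and $V(q_1^\circ)=w_1$.
By Lemma~\ref{lem:commute}, the local flow of $(Y,0,\ldots,0)$ preserves $K$ for each $Y\in\cL$.
So $Q'$ and $V$ are invariant under $\psi^Y_t$, and $Q'=Q$ by Lemma~\ref{lem:rigid}(i).
The field $V$ is smooth, because \eqref{eqn:V} is a smooth linear equation with the injective coefficient $D_1\rho$.
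Hence $V\in\fs$.
The map $w\mapsto V$ is linear and injective, so $km-n=\dim K_{q^\circ}\leq s$.
This proves (i).

For (ii), we divide by a weak symmetry, as in~\cite{WLG}.
Choose countably many $Y_j\in\cL$ that span every tangent space.
Choose $c_j>0$ so that $\sum_jc_jY_j\otimes Y_j$ converges with all derivatives on compact sets.
The sum is positive definite, so it is dual to a Riemannian metric.
The isometry group of a connected Riemannian manifold is a Lie group that acts smoothly and properly, and its Lie algebra consists of the complete Killing fields~\cite[Chs.~I and~VI]{KN}.
The diffeomorphisms preserving every $Y\in\cL$ form a closed subgroup.
Its identity component $\mathsf H$ is generated by the flows of $\fs$, and it acts freely by Lemma~\ref{lem:rigid}(ii).
Therefore $N=Q^k/\mathsf H$ is a manifold of dimension $km-s$, and the projection $\rho$ is lossless.

For $V\in\fs$, the bracket $[X_i^u,V]$ lies in $\fs$.
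It does not depend on $u_i$, since $V$ commutes with \eqref{eqn:diff}, and so it is the same field for all agents.
Thus $X^u$ normalizes the fields $(V,\ldots,V)$, which span the tangent spaces of the connected fibers of $\rho$.
It follows that $X^u$, as a derivation, preserves the functions that are constant on fibers.
Hence $\rho$ is RTI.

Finally, suppose that the agents are complete.
The flow of $X_1^u$ acts on $\fs$ by the exponential of $V\mapsto t[V,X_1^u]$, which does not depend on $u_1$.
So $\Gamma_1$ preserves each $V\in\fs$.
By Lemma~\ref{lem:trans}, all integral curves of $V$ have the same interval of existence, and $V$ is complete.
\end{proof}

\begin{remark}\label{rem:compute}
The algebra $\fs$ can be found without computing $\cL$.
It is the largest space of vector fields that commutes with \eqref{eqn:diff} and is normalized by every $X_i^u$.
Indeed, the centralizer of any such space contains \eqref{eqn:diff} and is normalized by every $X_i^u$, so it contains $\cL$.
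\end{remark}

\section{Vehicle Example}\label{sec:vehicle}

We return to two vehicles \eqref{eqn:vehicle}, whose joint state has dimension 18.
Let $e_3=(0,0,1)^T$, and define the point-mass and oblateness potentials on $\Re^3\setminus\{0\}$ by
\begin{align*}
U_0=\frac{\mu}{\|x\|},\qquad U_2=\epsilon\,\frac{\|x\|^2-3(e_3^Tx)^2}{\|x\|^5},\qquad \mu,\epsilon\neq0.
\end{align*}

\begin{corollary}\label{cor:vehicle}
Two vehicles \eqref{eqn:vehicle} admit a lossless RTI relative state of dimension nine if and only if $\grav(x)=\grav_0+\kappa x$ for some $\grav_0\in\Re^3$ and $\kappa\in\Re$.
For the fields in Table~\ref{tab:dim}, the least dimension of a lossless RTI relative state is as listed.
\end{corollary}

\begin{table}[t]
\centering
\caption{Least dimension for two vehicles}\label{tab:dim}
\begin{tabular}{llcc}
\toprule
$\grav(x)$ & Domain & $s$ & $18-s$\\
\midrule
$\grav_0+\kappa x$ & $\Re^3$ & 9 & 9\\
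$\grav_0+\kappa(3e_3e_3^T-I)x$, $\kappa\neq0$ & $\Re^3$ & 7 & 11\\
$\nabla U_0$ & $\Re^3\setminus\{0\}$ & 3 & 15\\
$\nabla(U_0+U_2)$ & $\Re^3\setminus\{0\}$ & 1 & 17\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}
By Example~\ref{ex:vehicle} and Lemma~\ref{lem:rigid}(iii), every element of $\fs$ is a right-invariant field
\begin{align*}
V_{\omega,\nu,\beta}=(\hat\omega R,\ \hat\omega v+\nu,\ \hat\omega x+\beta),\qquad \omega,\nu,\beta\in\Re^3.
\end{align*}
By Remark~\ref{rem:compute}, $\fs$ is the largest space of such fields that is normalized by the drift $X^0$.
We compute
\begin{align*}
[X^0,V_{\omega,\nu,\beta}]&=(0,\ c(x),\ -\nu),\\
c(x)&=\hat\omega\,\grav(x)-D\grav(x)\cdot(\hat\omega x+\beta).
\end{align*}
This bracket is right-invariant exactly when $c$ is constant, and it then equals $V_{0,c,-\nu}$.

If $\grav=\grav_0+\Lambda x$, then $c$ is constant exactly when $\hat\omega\Lambda=\Lambda\hat\omega$.
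The fields with this property are normalized by $X^0$, so they form $\fs$.
All $\omega$ qualify if and only if $\Lambda=\kappa I$.
For the second row of the table, only the multiples of $e_3$ qualify, so $s=7$.

A lossless RTI relative state of dimension nine requires $s=9$ by Theorem~\ref{thm:dim}(i).
Taking $\omega=0$ then shows that $D\grav$ is constant, and hence $\grav=\grav_0+\kappa x$.
Conversely, for this field Theorem~\ref{thm:dim}(ii) gives such a state on $\Re^3$.
Its restriction to a smaller domain, viewed as a map onto its open image, is still lossless and RTI.

For $\grav=\nabla(U_0+U_2)$, the function $c$ is the sum of
\begin{align*}
-D^2U_0\cdot\beta,\qquad -\nabla(\nabla U_2\cdot\hat\omega x),\qquad -D^2U_2\cdot\beta,
\end{align*}
which are homogeneous of degrees $-3$, $-4$, and $-5$.
So $c$ is constant only if each term vanishes.
As $D^2U_0$ is invertible, every element of $\fs$ has $\beta=0$.
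Applying this to its bracket with $X^0$ gives $\nu=0$.
The second term vanishes exactly when $\omega$ is a multiple of $e_3$.
The remaining fields commute with $X^0$, so $s=1$.
Without $U_2$, the same argument leaves $\omega$ free, and $s=3$.
In all four rows the fields in $\fs$ are complete, and Theorem~\ref{thm:dim} applies.
\end{proof}

The second row is the linearization of point-mass gravity about a fixed location.
There the minimum is attained by adding the unit vector $b=R_1^Te_3$ to $g_1^{-1}g_2=(R_{12},v_{12},x_{12})$:
\begin{align*}
\dot R_{12}&=R_{12}\hat\Omega_2-\hat\Omega_1R_{12},\qquad \dot b=-\hat\Omega_1b,\\
\dot v_{12}&=R_{12}a_2-a_1-\hat\Omega_1v_{12}+\kappa(3bb^T-I)x_{12},\\
\dot x_{12}&=v_{12}-\hat\Omega_1x_{12}.
\end{align*}
The third row shows that, for two spacecraft about a point mass, no choice of group or relative variables gives an exact lossless model with fewer than 15 states.

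\section{Conclusions}\label{sec:concl}

Under Assumption~\ref{as:rank}, the implication from RTI to RETI holds for two arbitrary systems on manifolds.
When the relative dynamics are complete, the Lie group and the form of the relative dynamics used in~\cite{KC} are consequences of RTI.
For complete, strongly accessible agents, all RTI relative states come from weak symmetries of projected systems, and for identical agents the least dimension of a lossless one is $km-s$.

These results concern exact identities between vector fields.
They do not address the convergence of a filter with measurements, or trajectory independence that holds only in distribution.
Example~\ref{ex:three} also leaves open which relative states of three or more agents are RETI.

\appendix[Failure of RETI for Three Agents]

In Example~\ref{ex:three}, the map $u\mapsto F^u$ is a Lie algebra homomorphism on $\mathfrak{se}(3)^3$, because the agents are left-invariant systems on $\mathsf{SE}(3)$.
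Let $\mathfrak r_i$ and $\mathfrak t_i$ be the rotations and translations of agent $i$.
Suppose that $\rho$ is RETI.
The frame $\cE$ of Lemma~\ref{lem:frame} is then a nine-dimensional representation of $\mathfrak{se}(3)^3$.

The fields with $\Omega_1=\Omega_2=\Omega_3$ and all $v_i=0$ form a diagonal copy of $\mathfrak{so}(3)$, and they vanish at $r^\circ=(I,I,0)$.
Evaluation at $r^\circ$ identifies their representation on $\cE$ with their linearized action on $\T_{r^\circ}N$.
The latter is three copies of the vector representation, which has spin one.

An irreducible summand of $\cE\otimes\mathbb C$ under $\mathfrak r_1\oplus\mathfrak r_2\oplus\mathfrak r_3$ has spins $(j_1,j_2,j_3)$.
Its restriction to the diagonal contains spin $j_1+j_2+j_3$, so this sum is one.
The type $(\frac12,\frac12,0)$ and its permutations are excluded, since their restrictions contain spin zero.
Hence
\begin{align*}
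\cE\otimes\mathbb C=\cE_1\oplus\cE_2\oplus\cE_3,
\end{align*}
where $\cE_i$ is a sum of vector representations of $\mathfrak r_i$ on which the other two rotation algebras act trivially.

These summands are the isotypic components for $\bigoplus_{j\neq i}\mathfrak r_j$, which commutes with $\mathfrak t_i$.
So $\mathfrak t_i$ preserves each of them.
It acts trivially on $\cE_j$ for $j\neq i$, because $\mathfrak t_i=[\mathfrak r_i,\mathfrak t_i]$.
If $\dim\cE_i\leq3$, it acts trivially on $\cE_i$ as well.
Indeed, an equivariant linear map from $\Re^3$ to the complex $3\times3$ matrices is a multiple of the hat map, and its values commute only if that multiple is zero.

The dimensions of the $\cE_i$ are multiples of three that sum to nine.
So two indices $i\neq j$ have $\dim\cE_i\leq3$ and $\dim\cE_j\leq3$, and $\mathfrak t_i\oplus\mathfrak t_j$ commutes with the frame.
Choose nonzero $v_i,v_j$, with all other inputs zero, such that $v_2+v_3-2v_1=0$.
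The resulting field vanishes at $r^\circ$ but not identically.
This contradicts Lemma~\ref{lem:rigid}(iii), so $\rho$ is not RETI.

\end{document}
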